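# A Short Proof and a Correction of the Hinge Loss Bound for LSH Subsampling in SVM Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gonzalez-Lima and Ludeña train a support vector machine on a subsample chosen by Locality-Sensitive Hashing (LSH). Their main theorem bounds the gap between the hinge losses of the data set and of a subsample obtained from random projections. We prove this theorem, as printed, in one line: its confidence level is negative. We then show that no repair of the confidence level is possible, because the inequality can fail with probability tending to one. The same example disproves the companion theorem for directed projections. We replace both results by one inequality with a nontrivial confidence level. Its proof is short, uses no geometric property of the hash functions, and assumes only a bounded kernel.

**Keywords:** support vector machines; locality sensitive hashing; hinge loss; uniform deviations

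**MSC:** 68Q32; 60E15

## 1. Introduction

This work concerns the error made when a Support Vector Machine (SVM) is trained on a small part of a large data set. The method of [1] projects the data, groups the projected values into bins with the hash functions of [2], and keeps one point per bin. The projection directions are either random or "directed", that is, obtained from small SVM problems.

The analysis in [1] bounds the largest amount $\Delta$ by which the hinge loss of the data exceeds that of the subsample, over a class of classifiers. We take its main theorem to be [1, Theorem 4], on random projections. We also treat the directed version [1, Theorem 5] and the version for uniform samples [1, Theorem 2]. The published argument, the only one we know of, combines a separation lemma for LSH, row-sum estimates for the kernel matrix, Rademacher averages, and a concentration inequality for sampling without replacement.

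Our results are the following.

- The main theorem, with its printed constants and confidence level, has a one-line proof (Theorem 2). The proof is so short because the statement is vacuous.
- Its inequality does not hold at any confidence level that stays away from zero, and [1, Theorems 2 and 5] are false (Proposition 1 and Remark 2). We therefore do not prove the informative statement that was evidently intended: it has no proof.
- A corrected inequality holds for both kinds of projections (Theorem 3). It has a bias term and a factor for the radius of the class. Neither can be omitted (Propositions 1 and 2).

The tools behind the corrected inequality are classical. We follow the symmetrization scheme of [3,4]. The contraction principle [5,6] is needed only for the absolute value, where we prove it in one line. The identity $u_+=(u+|u|)/2$ has been used in Rademacher estimates before, for instance in [7]. The comparison of sampling with and without replacement is due to Hoeffding [8]; see [9] for suprema and [10] for a direct approach. Total variation is used to compare sampling plans in [11].

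The closest recent result is that of Alishahi, Munteanu, Omlor and Phillips [12]. For independent, identically distributed samples they obtain bounds valid for weight vectors of all norms at once, using higher moments, Lipschitz contraction and the Khintchine–Kahane inequality. For the hinge loss we obtain this uniformity by rescaling, with explicit constants.

Sections 2 and 3 fix the notation and recall the algorithms and the published bounds. Section 4 contains the proofs and counterexamples, and Section 5 some closing comments.

## 2. Preliminaries: The SVM Problem

The data set $\mathcal S$ consists of $n$ labeled points $(X_i,y_i)\in\mathbb R^d\times\{-1,1\}$, distinguished by their indices. The kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in a real Hilbert space $\mathcal H$. Throughout, $0<\delta<1$, and we assume

**[K1]** $K(x,x)\le\kappa^2$ for all $x$, where $\kappa>0$. (In [1], $\kappa^2$ is called $C_K$.)

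For a nonempty list $U$ of data points, let $P_U$ be its empirical distribution and $\bar y_U$ its mean label. Its hinge loss is
$$A_U(w,b)=\frac1{|U|}\sum_{(x,y)\in U}\big(1-y(\langle w,\phi(x)\rangle+b)\big)_+ .$$
For a given $C>0$, the SVM problem on $U$ is to minimize $\frac12\|w\|^2+C|U|A_U(w,b)$. The optimal vector $w^U$ is unique. By the Karush–Kuhn–Tucker (KKT) conditions [13], $(w,b)$ is optimal if and only if there are multipliers $\lambda_i\in[0,C]$, indexed by $U$, such that
$$w=\sum_i\lambda_iy_i\phi(X_i),\qquad \sum_i\lambda_iy_i=0,\tag{1}$$
with $\lambda_i=0$ when the margin $y_i(\langle w,\phi(X_i)\rangle+b)$ exceeds $1$, and $\lambda_i=C$ when it is below $1$.

Let $\hat{\mathcal S}$ be a subsample of size $l$ with kernel matrix $\hat K$, and put $\rho=\min(\|w^{\hat{\mathcal S}}\|,\|w^{\mathcal S}\|)$. The quantity studied in [1] is
$$\Delta=\sup\big\{A_{\mathcal S}(w,b)-A_{\hat{\mathcal S}}(w,b):\ \|w\|\le\rho,\ |b|\le1+\kappa'\rho\big\}.\tag{2}$$
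Here $\kappa'\le\kappa$ is the maximum of $\|\phi(x)\|$ over $\hat{\mathcal S}$ if $\|w^{\hat{\mathcal S}}\|\le\|w^{\mathcal S}\|$, and over $\mathcal S$ otherwise. The pairs $(0,\pm1)$ are always admissible in (2), and $A_U(0,\pm1)=1\mp\bar y_U$. Hence
$$\Delta\ge|\bar y_{\hat{\mathcal S}}-\bar y_{\mathcal S}|.\tag{3}$$

The remaining assumptions of [1] are needed only to state and test the published bounds. In the last two, the data are drawn independently from a law $P$, and
$$\mathcal F_n=\big\{(w,b):\|w\|\le\|w^{\mathcal S}\|,\ |b|\le1+\|w^{\mathcal S}\|\max_i\|\phi(X_i)\|\big\}.$$

**[K2]** For each $s>0$ there is $\varepsilon(s)>0$ such that $K(x,x')<\varepsilon(s)$ whenever $\|x-x'\|>s$.

**[S1]** $A_{\mathcal S}$ has a unique minimizer in $\mathcal F_n$.

**[S1']** Almost surely, the minimizers in $\mathcal F_n$ of the expected hinge loss under $P$ converge to an overall minimizer in $\bigcup_n\mathcal F_n$.

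## 3. Using LSH for SVM

### 3.1. The Algorithms

Both algorithms of [1] have the following form. The parameters are the number of projections $N$, the number of bins $B$, and fractions $\eta_1,\eta_2,\eta_3$.

1. Draw a uniform subset $\mathcal S_1\subseteq\mathcal S$ of size $n_1=\lfloor\eta_1n\rfloor$.
2. Choose a direction $v\in\mathcal H$. For *random projections*, $v=\phi(\mathbf a)$ with $\mathbf a$ standard Gaussian. For *directed projections*, $v$ is a positive multiple of $w^{\mathcal S_2}$, where $\mathcal S_2$ is a fresh uniform subset of size $\lfloor\eta_2n\rfloor$.
3. Let $Br$ be the length of the range of $\langle v,\phi(x)\rangle$ on $\mathcal S_1$, and draw $\theta$ uniformly from $[0,r]$. The bins are the nonempty level sets of $\lfloor(\langle v,\phi(x)\rangle+\theta)/r\rfloor$ in $\mathcal S_1$. Discard a fraction $\eta_3$ of them at each end.
4. After running steps 2 and 3 a total of $N$ times, draw one point uniformly and independently from each retained bin. These points, listed with repetitions, form $\hat{\mathcal S}$.

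The experiments of [1] use a variant in which the bins have equal cardinality instead of equal width. The theory of [1] takes the size of $\hat{\mathcal S}$ to be $NB$.

### 3.2. The Published Bounds

All three bounds read
$$\Delta\le\frac4m\sqrt{\operatorname{Tr}\hat K}+T\sqrt{\frac{q_m\log(1/\delta)}{2m}},\qquad q_m=\frac{1-m/n}{1-\frac1{2\max(m,n-m)}},\tag{4}$$
with $1\le m<n$. Note that $q_m\le1$.

For **uniform samples** [1, Theorem 2], $m=l$ and $T=2\kappa R_l+1$, where $R_l$ is a constant satisfying $R_l\le Cl\kappa$. The asserted probability is greater than $1-\delta$.

For **random projections** [1, Theorem 4], under [K1] and [K2], $m=NB$ and $T=2C_1+1$, where
$$C_1=\min\Big\{C\Big(N\kappa^2+N(B-1)\,\varepsilon\big(c(1-\delta)/2\kappa^2\big)\Big),\ \kappa R\Big\}.$$
Here $c>0$ is fixed. The number $R$ is a minimum of two terms, one of which is $C(\sum_{i,j}|\hat K_{ij}|)^{1/2}$, so $R\le Cl\kappa$. The asserted probability is greater than $1-p_1-\delta$, with
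$$p_1=1-\max\big\{1-BN(1-\delta)-Np(c,\delta),\ 0\big\}.\tag{5}$$
In this formula $p(c,\delta)$ is the probability that the range of the projected values exceeds $Bc/\delta$.

For **directed projections** [1, Theorem 5], under all four assumptions, $m=NB$ and $T=2C_2+1$, where
$$C_2=\min\Big\{C\Big(3N\kappa^2+\sum_{p=2}^{B-1}\varepsilon(d_p)\Big),\ \kappa R\Big\}.$$
Again $R\le Cl\kappa$, and the values of the distances $d_p$ will not matter. The asserted probability is greater than $1-\min\{(N+1)\delta,1\}$.

## 4. Theoretical Results

The corrected bound rests on two observations. Once the bins are fixed, their representatives are independent. Also, after rescaling, the hinge losses of all classifiers lie in one fixed bounded class, so the dependence of $\rho$ on the subsample causes no difficulty.

### 4.1. Preliminaries

Let
$$\Theta=\{(t,w,b):\ t\ge0,\ t+\kappa\|w\|\le1,\ |b|\le1\}.$$
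For $\vartheta=(t,w,b)\in\Theta$, put $u_\vartheta(x,y)=t-y(\langle w,\phi(x)\rangle+b)$ and $g_\vartheta=(u_\vartheta)_+$. Then $0\le g_\vartheta\le2$. For probability measures $\mu,\nu$ on $\mathcal S$, define
$$D(\mu,\nu)=\sup_{\vartheta\in\Theta}\int g_\vartheta\,d(\mu-\nu).$$
This function is nonnegative, because $0\in\Theta$. It is convex in $\nu$ and satisfies the triangle inequality. Since $|g_\vartheta-1|\le1$, we also have
$$D(\mu,\nu)\le\|\mu-\nu\|_1:=\sum_{z\in\mathcal S}|\mu(z)-\nu(z)|.\tag{6}$$

**Lemma 1.** *Every subsample satisfies $\Delta\le(1+\kappa\rho)\,D(P_{\mathcal S},P_{\hat{\mathcal S}})$.*

**Proof.** If $(w,b)$ is admissible in (2), then $\vartheta=(1,w,b)/(1+\kappa\rho)$ belongs to $\Theta$. The hinge loss of $(w,b)$ at a point $z$ equals $(1+\kappa\rho)g_\vartheta(z)$. □

We use McDiarmid's inequality in its exponential form ([14]; see also [15, Theorem 6.2 and its proof]). If $\Gamma$ is a function of $l$ independent variables, and changing one variable changes $\Gamma$ by at most $a$, then
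$$Ee^{s(\Gamma-E\Gamma)}\le e^{s^2la^2/8}\qquad(s\ge0).\tag{7}$$
We write
$$e_l=\frac{4+\sqrt{2\log(1/\delta)}}{\sqrt l}.$$

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_l)$ be independent random points of $\mathcal S$, let $\mu$ be the average of their laws, and let $\Gamma=D(\mu,P_Z)$. Then $E\Gamma\le4/\sqrt l$ and*
$$Ee^{s\Gamma}\le\exp\Big(\frac{4s}{\sqrt l}+\frac{s^2}{2l}\Big)\qquad(s\ge0).\tag{8}$$
*Any random variable $\Gamma$ satisfying (8) is at most $e_l$ with probability greater than $1-\delta$.*

**Proof.** All suprema are over $\vartheta\in\Theta$, and we drop the subscript of $u_\vartheta$. Let $\sigma_1,\dots,\sigma_l$ be independent uniform signs, independent of everything else.

If $V_1,\dots,V_l$ are independent centered vectors in a Hilbert space with $E\|V_k\|^2\le1$, then $E\|\sum V_k\|\le(\sum E\|V_k\|^2)^{1/2}\le\sqrt l$. Now
$$u(x,y)=t\cdot1-\langle\kappa w,\ y\phi(x)/\kappa\rangle-b\cdot y$$
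is a sum of three products whose factors have norm at most one, and the first product does not depend on $(x,y)$. Applying Cauchy–Schwarz to each product gives
$$E\sup\sum_k\big(Eu(Z_k)-u(Z_k)\big)\le2\sqrt l,\qquad E\sup\sum_k\sigma_ku(Z_k)\le3\sqrt l.\tag{9}$$

For any bounded real functions $F,f$ on $\Theta$,
$$\sup(F+|f|)+\sup(F-|f|)\le\sup(F+f)+\sup(F-f).\tag{10}$$
Indeed, the first term on the left is the larger of the two terms on the right, and the second is at most the smaller.

Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, and because exchanging $Z_k$ with $Z_k'$ preserves the joint law,
$$E\sup\sum_k\big(E|u(Z_k)|-|u(Z_k)|\big)\le E\sup\sum_k\sigma_k\big(|u(Z_k')|-|u(Z_k)|\big)\le2E\sup\sum_k\sigma_k|u(Z_k)|.$$
Averaging over one sign at a time, (10) shows that removing the absolute values does not decrease the last expression. By (9), it is therefore at most $6\sqrt l$. Since $g=(u+|u|)/2$, we obtain
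$$l\,E\Gamma\le\tfrac12\big(2\sqrt l+6\sqrt l\big)=4\sqrt l.$$

Changing one $Z_k$ changes $\Gamma$ by at most $2/l$, so (7) gives (8). Finally, take $s=\sqrt{2l\log(1/\delta)}$. Markov's inequality, which is strict for a positive variable, gives $\Pr(\Gamma>e_l)<e^{-se_l}Ee^{s\Gamma}\le\delta$. □

### 4.2. Random Samples

**Theorem 1.** *Assume [K1], and let $\hat{\mathcal S}$ be a uniform subset of $\mathcal S$ of size $l$. With probability greater than $1-\delta$, we have $D(P_{\mathcal S},P_{\hat{\mathcal S}})\le e_l$, and hence*
$$\Delta\le\frac{4(1+\kappa\rho)}{\sqrt l}+(2\kappa\rho+2)\sqrt{\frac{\log(1/\delta)}{2l}}.\tag{11}$$

**Proof.** Draw $Z_1,\dots,Z_l$ independently and uniformly from $\mathcal S$. Complete the set of points drawn, uniformly at random, to a set $M$ of size $l$. The construction is invariant under permutations of $\mathcal S$. Thus $M$ is a uniform subset and $E(P_Z\mid M)=P_M$.

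For $s\ge0$ the map $\nu\mapsto e^{sD(P_{\mathcal S},\nu)}$ is convex, so Jensen's inequality gives
$$Ee^{sD(P_{\mathcal S},P_M)}\le Ee^{sD(P_{\mathcal S},P_Z)}.$$
Hence $D(P_{\mathcal S},P_M)$ satisfies (8), and Lemmas 2 and 1 finish the proof. □

**Remark 1.** A finite population factor can be kept. Suppose a function of a uniform $l$-subset, $l<n$, changes by at most $a$ when one element is exchanged. By [10, Lemma 2], it exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/(lq'a^2))$, where $q'=q_l\,n/(n-\frac12)$. For $D(P_{\mathcal S},P_M)$ we have $a=2/l$, and the mean is at most $4/\sqrt l$ by the same coupling. So (11) holds, with probability at least $1-\delta$, with $q'\log(1/\delta)$ in place of $\log(1/\delta)$.

**Remark 2.** The bound [1, Theorem 2] is false as printed. Take four points, two of each label, with $l=2$ and $\delta=0.05$. With probability $1/3$ the sampled labels agree, and then $\Delta\ge1$ by (3). The right side of (4) is at most $2\sqrt2\,\kappa+(4C\kappa^2+1)\sqrt{\log(20)/6}$. This is below $0.8$ once the kernel is scaled so that $\kappa$ is small.

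### 4.3. Random Projections

We first prove the main theorem of [1] in its printed form.

**Theorem 2** ([1, Theorem 4])**.** *Let $\hat{\mathcal S}$ be obtained by random projections, with $NB\ge2$, and assume [K1] and [K2]. Then (4), with $m=NB$ and $T=2C_1+1$, holds with probability greater than $1-p_1-\delta$.*

**Proof.** By (5),
$$1-p_1-\delta=\max\big\{-(BN-1)(1-\delta)-Np(c,\delta),\ -\delta\big\}<0.\qquad\square$$

In the degenerate case $N=B=1$ the level is at most zero, and the same line proves the statement with "at least" in place of "greater than".

Formula (5) looks like a misprint, with $BN\delta$ and $1-p(c,\delta)$ intended in place of $BN(1-\delta)$ and $p(c,\delta)$. Proposition 1 below shows that this change would make the theorem false. The inequality itself has to change.

Let $I_1,\dots,I_l$ be the retained bins of all the projections, where we assume $l\ge1$. Define
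$$\mu=\frac1l\sum_{k=1}^lP_{I_k},\qquad\beta=\|P_{\mathcal S_1}-\mu\|_1 .$$
The bias $\beta$ can be computed from the bins before the representatives are drawn.

**Theorem 3.** *Assume [K1]. Let $\hat{\mathcal S}$ be obtained as in Section 3.1, with any rule for forming and discarding bins in $\mathcal S_1$. Then, with probability greater than $1-2\delta$,*
$$\Delta\le(1+\kappa\rho)\,\big(e_{n_1}+\beta+e_l\big).\tag{12}$$
*If $\mathcal S_1=\mathcal S$, the term $e_{n_1}$ can be omitted and the probability is greater than $1-\delta$.*

**Proof.** By the triangle inequality,
$$D(P_{\mathcal S},P_{\hat{\mathcal S}})\le D(P_{\mathcal S},P_{\mathcal S_1})+D(P_{\mathcal S_1},\mu)+D(\mu,P_{\hat{\mathcal S}}).$$
By Theorem 1, the first term exceeds $e_{n_1}$ with probability less than $\delta$. It vanishes if $\mathcal S_1=\mathcal S$. The second term is at most $\beta$ by (6).

Conditionally on $\mathcal S_1$ and the bins, the representatives are independent and their average law is $\mu$. By Lemma 2, the third term exceeds $e_l$ with probability less than $\delta$. A union bound and Lemma 1 give (12). □

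**Remark 3.** Suppose that each projection splits $\mathcal S_1$ into $B$ bins of equal cardinality and discards a fraction $\tau$ of them in total. Then $\mu$ is an average of uniform distributions on sets of size $(1-\tau)n_1$. Each is at distance $2\tau$ from $P_{\mathcal S_1}$, so $\beta\le2\tau$. In particular, $\beta=0$ when no bin is discarded.

**Remark 4.** By (1), $\rho^2\le C^2\sum_{i,j}|\hat K_{ij}|$. A nearly diagonal kernel matrix, which is what the separation argument of [1] aims at, therefore enters (12) through a better bound on $\rho$.

### 4.4. Directed Projections

Theorem 3 does not depend on how the directions are chosen. It covers directed projections as it stands, without [K2], [S1] or [S1']. It remains to show that its two main changes to (4) are needed, for either kind of projection.

The published proof treats the LSH subsample as an unbiased sample of the data. However, a heavy bin and a light bin each contribute one point.

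**Proposition 1.** *Fix $C\ge1$, $N\ge1$, $B\ge40$, $\eta_1,\eta_2\in(0,1)$, $0\le\eta_3\le0.1$ and $e^{-NB/25}\le\delta<1$. There are a kernel and a law $P$ for which [K1], [K2] and [S1'] hold, [S1] holds almost surely for all large $n$, and the following is true. For both random and directed projections, the probability of (4) tends to zero as $n\to\infty$, whether $m=NB$ or $m=l$.*

**Proof.** Take $d=1$, $\mathcal H=\mathbb R$, $\kappa^2=1/(2CNB)$ and $\phi(x)=\kappa\max(-1,\min(x,1))$. Then [K1] holds, and [K2] holds with $\varepsilon\equiv2\kappa^2$. Let $P$ give mass $1/2$ to $(1,+1)$, and mass $1/(2B)$ to each of the points $(j/B,-1)$ with $0\le j<B$.

We first check the assumptions on the sample. Zero loss on the support of $P$ requires
$$\kappa w+b\ge1,\qquad\kappa w(1-1/B)+b\le-1.$$
It follows that $(w^\circ,b^\circ)=(2B/\kappa,\,1-2B)$ is the only pair with zero loss and $|w|\le w^\circ$.

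Call a list *rich* if it contains at least $2B^2/(C\kappa^2)$ copies of every support point. In a rich list, spread a total multiplier $2B^2/\kappa^2$ evenly over the copies of $x=1$, and do the same for $x=1-1/B$. Set the other multipliers to zero. The KKT conditions then hold at $(w^\circ,b^\circ)$, so the optimal vector is $w^\circ$.

Almost surely, $\mathcal S$ is rich for all large $n$. Then $\mathcal F_n=\{|w|\le w^\circ,\ |b|\le1+2B\}$. In this set, $(w^\circ,b^\circ)$ is the unique minimizer of both the empirical and the expected loss, with value zero. This gives [S1] and [S1'].

Next we describe the subsample. With probability tending to one, $\mathcal S_1$ and all $N$ sets $\mathcal S_2$ are rich. Every direction $v$ is then almost surely a nonzero number. The $B+1$ support points project to equally spaced values at distance $r$, so each bin consists of the copies of a single support point.

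Each projection retains between $B/2$ and $B+1$ bins, and at most one of them has label $+1$. Hence $NB/2\le l\le2NB$ and
$$\bar y_{\hat{\mathcal S}}\le-1+2N/l\le-1+4/B\le-0.9.$$
Since $\bar y_{\mathcal S}\to0$, inequality (3) gives $\Delta>0.85$ with probability tending to one.

On the other hand, $\operatorname{Tr}\hat K\le l\kappa^2\le1$ and $T\le2Cl\kappa^2+1\le3$. As $m\ge NB/2\ge20$, the right side of (4) is at most
$$\frac4{20}+3\sqrt{\frac{\log(1/\delta)}{NB}}\le0.8.\qquad\square$$

The proposition includes the values $C=5$, $N=100$, $B=40$ and $\eta_3=0.1$ chosen in [1]. With these values and $\delta=10^{-6}$, [1, Theorem 5] asserts a probability above $0.9998$ for an event whose probability tends to zero.

Removing the bias does not rescue (4). In the next example every choice of representatives fails.

**Proposition 2.** *Let $K(x,x')$ equal $1$ if $x=x'$ and $0$ otherwise, with $\kappa=1$ and $\varepsilon\equiv1/B$. Let $C\ge2$ and $N=1$, and let $\mathcal S$ consist of $n\ge2B$ points with distinct $X_i$, half of each label. Every subset $\hat{\mathcal S}$ of size $B$ has $\Delta\ge1/2$ and $\rho\le\sqrt B$. Yet for $m=B$ and $T=2C_1+1$ or $T=2C_2+1$, the right side of (4) is at most*
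$$\frac{4+(8C+1)\sqrt{\log(1/\delta)/2}}{\sqrt B}.$$

**Proof.** The vectors $\phi(X_i)$ are orthonormal. For a subset $U$, take $\lambda_i=1-y_i\bar y_U\in[0,2]$, so that $\sum_{i\in U}\lambda_iy_i=0$. Put
$$w=\sum_{i\in U}(y_i-\bar y_U)\phi(X_i),\qquad b=\bar y_U.$$
All margins on $U$ equal one, so the KKT conditions hold. Thus $w=w^U$ and $\|w^U\|^2=|U|(1-\bar y_U^2)$.

In particular $\|w^{\mathcal S}\|^2=n$, so $\rho=\|w^{\hat{\mathcal S}}\|\le\sqrt B$ and the pair $(w^{\hat{\mathcal S}},\bar y_{\hat{\mathcal S}})$ is admissible in (2). Its loss on $\hat{\mathcal S}$ is zero. Its loss on $\mathcal S$ is
$$\frac1n\sum_{i\notin\hat{\mathcal S}}(1-y_i\bar y_{\hat{\mathcal S}})=\frac{n-B+B\bar y_{\hat{\mathcal S}}^2}{n}\ge\frac12 .$$
The last assertion follows from $\operatorname{Tr}\hat K=B$, $C_1\le2C$ and $C_2\le4C$. □

In this example, let $B$ divide $n$ and take $\mathcal S_1=\mathcal S$ with $B$ bins of equal cardinality, none discarded. Then $\beta=0$ and $e_B\to0$ as $B\to\infty$, while $\Delta\ge1/2$. So the factor $1+\kappa\rho$ in (12) cannot be dropped. With this factor the bound stays bounded for fixed $\delta$, and so it has the correct order.

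## 5. Concluding Remarks

The main theorem of [1] holds as printed only because its confidence level is not positive, and its inequality fails at informative levels. Theorem 3 replaces it, together with the directed version, by a bound that follows from rescaling, conditional independence and the triangle inequality. The proof needs no collision probabilities, separation lemma or stability estimate for minimizers.

These results do not affect the numerical findings of [1], and we have not examined its Theorem 3 on the convergence of minimizers. The corrected bound gives a reason to prefer the bins of equal cardinality used in those experiments, since their bias is controlled by the discarded fraction alone. It does not show that LSH subsamples are better than uniform ones. Finding assumptions on the data under which they are is a natural next step.

## References

1. Gonzalez-Lima, M.D.; Ludeña, C.C. Using Locality-Sensitive Hashing for SVM Classification of Large Data Sets. *Mathematics* **2022**, *10*, 1812.
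2. Datar, M.; Immorlica, N.; Indyk, P.; Mirrokni, V. Locality-sensitive hashing scheme based on p-stable distributions. In *Proceedings of the 20th Annual Symposium on Computational Geometry*, 2004; pp. 253–262.
3. Bartlett, P.L.; Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.* **2002**, *3*, 463–482.
4. Boucheron, S.; Bousquet, O.; Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **2005**, *9*, 323–375.
5. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
6. Meir, R.; Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **2003**, *4*, 839–860.
7. Truong, L.V. On Rademacher complexity-based generalization bounds for deep learning. *arXiv* **2022**, arXiv:2208.04284.
8. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
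9. Tolstikhin, I.; Blanchard, G.; Kloft, M. Localized complexities for transductive learning. *arXiv* **2014**, arXiv:1411.7200.
10. El-Yaniv, R.; Pechyony, D. Transductive Rademacher complexity and its applications. *J. Artif. Intell. Res.* **2009**, *35*, 193–234.
11. Clémençon, S.; Bertail, P.; Papa, G. Learning from survey training samples: Rate bounds for Horvitz–Thompson risk minimizers. *arXiv* **2016**, arXiv:1610.03316.
12. Alishahi, M.; Munteanu, A.; Omlor, S.; Phillips, J.M. Optimal dimension-free sampling for regularized classification. *arXiv* **2026**, arXiv:2605.23726.
13. Cristianini, N.; Shawe-Taylor, J. *An Introduction to Support Vector Machines and Other Kernel-Based Learning Methods*; Cambridge University Press: Cambridge, UK, 2000.
14. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
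15. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
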